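\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{An Elementary Analysis of\\ Byzantine-Resilient Secure Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BREA protocol of So, G\"uler and Avestimehr trains a model on secret-shared updates while filtering out those of Byzantine users. Its main theorem guarantees robustness, almost sure convergence and privacy. The published proof imports two results on the Krum rule, one of which takes a confinement argument and three applications of the quasi-martingale convergence theorem. This paper gives a short self-contained proof. Resilience follows from one deterministic inequality. Convergence follows from one telescoping sum, without any martingale convergence theorem and without first showing that the iterates are bounded. We also point out that two assumptions of the original theorem conflict at every fixed quantization level. Our proof makes no use of this conflict, and a few more lines give convergence under consistent assumptions when the quantizer is refined during training.
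\end{abstract}

\section{Introduction}
In federated learning, a server trains a model from updates that users compute on private data. Removing malicious updates requires comparing them, while privacy requires hiding them. So, G\"uler and Avestimehr \cite{so} meet both demands with a protocol called BREA. The users secret share quantized gradients, and the server decodes their pairwise distances, selects $m$ of them by the multi-Krum rule, and decodes their sum. Theorem~1 of \cite{so} asserts robustness, convergence and privacy with $A$ Byzantine users, $D$ dropouts and $T$ colluding users, provided that the number of users satisfies
\begin{equation}\label{eq:N}
N\ge 2A+1+\max\{m+2,\,D+2T\}.
\end{equation}

Most of the work behind this theorem lies in Propositions~2 and~3 of Blanchard et al.\ \cite{blanchard}, which \cite{so} cites. Proposition~3 gives the resilience of multi-Krum, and is stated for sufficiently large $N$. Proposition~2 gives convergence. Its main obstacle is that the gradient of the cost need not be globally Lipschitz. Its proof therefore first confines the iterates, then shows that the cost converges, and then shows that the gradient norm converges, with a quasi-martingale argument each time. This leads to the question, \emph{``Can the guarantees of BREA be derived directly, from elementary inequalities?''}

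We show that they can. First, every selected update obeys a single deterministic bound, for every $N$ allowed by \eqref{eq:N}. It implies that the mean squared error of the aggregate, and not only its bias, is a fraction of the squared gradient norm. Second, we replace the cost far from the origin by a multiple of the squared distance to a ball. The resulting potential has a globally Lipschitz gradient and eventually decreases in expectation at every step, so its decrements have a finite sum. Third, the gradient norm becomes globally Lipschitz once it is truncated, and this turns the finite sum into convergence along almost every sample path.

We prove the theorem with the constants, threshold and security model of \cite{so}. Its assumptions, as printed, cannot all hold at once (Remark~\ref{rem:conflict}). None of our arguments relies on this fact, and Theorem~\ref{thm:gen} applies them under assumptions that can be met.

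\section{Related Work}
The convergence proof in \cite{blanchard} adapts that of Bottou \cite{bottou}, from which we keep the idea of a penalty that vanishes on a ball. The closest earlier simplification is by Roberts and Smyth \cite{roberts}. They allow more general noise, but assume a globally Lipschitz gradient and obtain convergence in expectation along a subsequence. The machine-checked almost sure results of \cite{sharma} assume deterministic, square-summable bounds on the spread of the honest updates. Neither work yields the statement needed here.

Descent with respect to a smooth potential is the pseudogradient method of Polyak and Tsypkin \cite{polyak}. Bertsekas and Tsitsiklis \cite{bertsekas} dispense with bounded iterates when the gradient is globally Lipschitz. Absorbing the second-order term into the first-order term is standard under a strong growth condition \cite{schmidt}. What we add is a potential and a truncation that make these ideas apply under the assumptions of \cite{so}.

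Our selection bound adapts the averaging argument of Allouah et al.\ \cite[Proposition~3]{allouah} for a variant of Krum. Bareilles et al.\ \cite{bareilles} sharpen that argument and extend it to the multi-Krum rule that computes all scores once. BREA recomputes the scores after each selection. We run the argument on the shrinking pool, with an arbitrary center, and observe that \eqref{eq:N} then gives the required constant. The arguments for sharing, verification and decoding are the classical ones \cite{shamir,feldman,mceliece}, and are included for completeness. A modified protocol with a stronger privacy guarantee against the server is given in \cite{byzsecagg}.

Sections~\ref{sec:bg}--\ref{sec:protocol} recall the learning problem, the security model and the protocol. Section~\ref{sec:analysis} contains all proofs, and Section~\ref{sec:conclusion} concludes. We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$. Over a finite field, $\nm{\cdot}^2$ denotes the sum of the squared coordinates.

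\section{Background}\label{sec:bg}
The server minimizes a cost $C:\R^d\to\R$ from a fixed starting point $\bw^{(0)}$, with learning rates $\gamma^{(t)}>0$. In iteration $t$, an honest user $i$ draws a fresh sample $\xi_i^{(t)}\sim\xi$ and computes $g(\bw^{(t)},\xi_i^{(t)})$, where
\[
\E\, g(\bw,\xi)=\nabla C(\bw),\qquad \E\nm{g(\bw,\xi)-\nabla C(\bw)}^2=d\sigma^2(\bw).
\]
For an integer $q\ge1$, the stochastic rounding $Q_q(y)$ equals $(\lfloor qy\rfloor+1)/q$ with probability $qy-\lfloor qy\rfloor$, and $\lfloor qy\rfloor/q$ otherwise. It acts on vectors coordinatewise. Samples and roundings are independent across users and iterations. As in \cite{so}, put
\[
\sigma'(\bw)^2=\sigma^2(\bw)+\frac1{4q^2},\qquad
\eta(N,A)^2=2\Big(N-A+\frac{A(N-A-2)+A^2(N-A-1)}{N-2A-2}\Big).
\]
All we need about $\eta$ is that $\eta(N,A)^2\ge2(N-A)$ under \eqref{eq:N}.

\section{Problem Formulation}\label{sec:model}
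We work in the model in which the theorem is proved in \cite{so}, and make its conventions explicit.
\begin{itemize}
\item \emph{Byzantine users:} At most $A$ users send arbitrary messages. Consistent broadcast and agreement on failed share tests are supplied by the underlying sharing layer. A disqualified Byzantine dealer is assigned the zero polynomial. The sharing phase thus ends with each honest user holding, for each of the $N$ dealers, a share that passes the test.

\item \emph{Dropouts:} Whenever the users reply to the server, up to $D$ replies may be missing.

\item \emph{Field size:} The prime $p>N$ is assumed large enough that no pairwise distance and no aggregate wraps around. This includes those involving Byzantine updates.

\item \emph{Privacy:} Privacy concerns an honest user $i$ in one iteration, with the global model fixed. What the other users deal is jointly independent of what user $i$ deals, and no user colludes with the server. For a coalition $\mathcal T$, $\mathrm{view}_{\mathcal T}$ consists of the shares its members receive and the values computed from them. Commitments are covered by the discrete logarithm assumption of \cite{so}, namely that no party can efficiently recover an update from its commitment.
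\end{itemize}

\section{The BREA Framework}\label{sec:protocol}
Fix distinct nonzero points $\theta_1,\dots,\theta_N\in\F_p$ and a generator $\psi$ of a multiplicative group of order $p$. One iteration has five steps.
\begin{enumerate}
\item \emph{Quantization:} An honest user $i$ forms $\bx_i=Q_q(g(\bw^{(t)},\xi_i^{(t)}))$ and $\ow_i=q\bx_i \bmod p$.

\item \emph{Sharing:} User $i$ draws a uniform polynomial $f_i$ of degree at most $T$, with coefficients in $\F_p^d$ and $f_i(0)=\ow_i$. It sends $\mathbf s_{ij}=f_i(\theta_j)$ to user $j$. For $0\le k\le T$, it broadcasts to the users the commitment $\mathbf c_{ik}$, which is $\psi$ raised coordinatewise to the $k$th coefficient of $f_i$. User $j$ tests that the commitments lie in the group and that
\begin{equation}\label{eq:test}
\psi^{\mathbf s_{ij}}=\prod_{k=0}^T\mathbf c_{ik}^{\theta_j^k}.
\end{equation}

\item \emph{Distances:} User $i$ reports $\nm{\mathbf s_{ji}-\mathbf s_{ki}}^2$ for all $j,k$. The server decodes the polynomials $h_{jk}=\nm{f_j-f_k}^2$ and reads $\nm{\bx_j-\bx_k}^2$ from $h_{jk}(0)$.

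\item \emph{Selection:} The server starts with the pool $[N]$. In a pool of size $n$, $\operatorname{score}(j)$ is the sum of the squared distances from $\bx_j$ to the $n-A-2$ nearest other updates in the pool. A user of least score is moved from the pool to the set $\mathcal S$. This is done $m$ times.

\item \emph{Aggregation:} User $i$ reports $\sum_{j\in\mathcal S}\mathbf s_{ji}$. The server decodes $h=\sum_{j\in\mathcal S}f_j$, reads $\mathbf f=\sum_{j\in\mathcal S}\bx_j$ from $h(0)$, and sets $\bw^{(t+1)}=\bw^{(t)}-\gamma^{(t)}\mathbf f$.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:analysis}
We begin with a deterministic property of the selection step.

\begin{lemma}\label{lem:select}
Let $N\ge2A+m+3$, let $\bx_1,\dots,\bx_N,\bz\in\R^d$, and let $\mathcal H\subseteq[N]$ have $N-A$ elements. Then every $i\in\mathcal S$ satisfies
\[
\nm{\bx_i-\bz}^2\le2\sum_{j\in\mathcal H}\nm{\bx_j-\bz}^2 .
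\]
By convexity, the same bound holds for $\nm{\mathbf f/m-\bz}^2$.
\end{lemma}

\begin{proof}
Translate so that $\bz=0$, and put $W=\sum_{j\in\mathcal H}\nm{\bx_j}^2$. When $i$ is selected, the pool has $n\ge N-m+1\ge2A+4$ members, and its intersection $\mathcal H'$ with $\mathcal H$ has at least $n-A$. Hence $\operatorname{score}(i)\le\operatorname{score}(j)\le\sum_{l\in\mathcal H'}\nm{\bx_j-\bx_l}^2$ for each $j\in\mathcal H'$. Averaging over $j$ gives
\[
\operatorname{score}(i)\le 2\sum_{j\in\mathcal H'}\nm{\bx_j}^2-\frac{2}{|\mathcal H'|}\Big\lVert\sum_{j\in\mathcal H'}\bx_j\Big\rVert^2\le2W .
\]
User $i$ and its neighbors make up $n-A-1\ge A+3$ users, so at least three of them lie in $\mathcal H$. Summing $\nm{\bx_i}^2\le2\nm{\bx_i-\bx_j}^2+2\nm{\bx_j}^2$ over three such $j$ gives $3\nm{\bx_i}^2\le2\operatorname{score}(i)+2W\le6W$.
\end{proof}

The second lemma concerns gradient descent with small relative error. We write $\E_t$ for the expectation given the history up to $\bw^{(t)}$, and $\bG_t=\nabla C(\bw^{(t)})$.

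\begin{lemma}\label{lem:descent}
Let $C\ge0$ be twice continuously differentiable. Let $R_0\ge1$, $\epsilon,K>0$ and $0\le s<b\le1$ be constants such that
\begin{equation}\label{eq:far}
\epsilon\le\nm{\nabla C(\bw)}\le K\nm{\bw}
\quad\text{and}\quad
\bw^\top\nabla C(\bw)\ge b\nm{\bw}\nm{\nabla C(\bw)}
\qquad\text{for }\nm{\bw}\ge R_0 .
\end{equation}
Let $\bw^{(t+1)}=\bw^{(t)}-\tau_t\bu_t$, where the numbers $\tau_t>0$ satisfy $\tau_t\to0$ and $\sum_t\tau_t=\infty$, and
\begin{equation}\label{eq:rel}
\E_t\nm{\bu_t-\bG_t}^2\le s^2\nm{\bG_t}^2 .
\end{equation}
Then $\bG_t\to0$ almost surely.
\end{lemma}

\begin{proof}
(Potential) Let $\Pi$ be the projection onto the ball $\nm{\bw}\le R_0$, which is $1$-Lipschitz. Take a smooth, compactly supported $\chi\ge0$ that equals $1$ for $\nm{\bw}\le2R_0$. Put $M=\sup\nm{\nabla(\chi C)}$, $a=2(M+K)/(b-s)$ and
\[
V(\bw)=\chi(\bw)C(\bw)+\frac a2\nm{\bw-\Pi\bw}^2\ \ge 0 .
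\]
Its gradient $\nabla(\chi C)(\bw)+a(\bw-\Pi\bw)$ is Lipschitz on all of $\R^d$, say with constant $L$. We claim that, with $\bG=\nabla C(\bw)$,
\begin{equation}\label{eq:drift}
\nabla V(\bw)^\top\bv\ge(1-s)\nm{\bG}^2\qquad\text{whenever }\nm{\bv-\bG}\le s\nm{\bG}.
\end{equation}
The vector $\bw-\Pi\bw$ points along $\bw$ and has length $(\nm{\bw}-R_0)_+$, so \eqref{eq:far} gives
\[
(\bw-\Pi\bw)^\top\bv\ge(b-s)(\nm{\bw}-R_0)_+\nm{\bG}\ge0 .
\]
If $\nm{\bw}<2R_0$, then $\nabla(\chi C)(\bw)=\bG$, and the claim follows from $\bG^\top\bv\ge(1-s)\nm{\bG}^2$. Otherwise $\nm{\bw}-R_0\ge\nm{\bw}/2$ and $\nm{\bv}\le2\nm{\bG}\le\nm{\bw}\nm{\bG}$, so
\[
\nabla V(\bw)^\top\bv\ge\Big(\frac{a(b-s)}2-M\Big)\nm{\bw}\nm{\bG}=K\nm{\bw}\nm{\bG}\ge\nm{\bG}^2 .
\]

(Summation) By \eqref{eq:rel}, the vector $\bv=\E_t\bu_t$ is admissible in \eqref{eq:drift}, and
\begin{equation}\label{eq:second}
\E_t\nm{\bu_t}^2\le4\nm{\bG_t}^2 .
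\end{equation}
As $\nabla C$ grows at most linearly, induction shows that every $\E\nm{\bw^{(t)}}^2$ is finite, and so is every $\E V(\bw^{(t)})$. Choose $t_0$ with $4L\tau_t\le1-s$ for $t\ge t_0$. For such $t$,
\begin{align}
\E_tV(\bw^{(t+1)})
&\le V(\bw^{(t)})-\tau_t\nabla V(\bw^{(t)})^\top\E_t\bu_t+\frac{L\tau_t^2}{2}\,\E_t\nm{\bu_t}^2\notag\\
&\le V(\bw^{(t)})-\frac{1-s}2\,\tau_t\nm{\bG_t}^2 .\label{eq:step}
\end{align}
Take expectations and sum. Since $V\ge0$, we get $\sum_t\tau_t\E\nm{\bG_t}^2<\infty$. By \eqref{eq:second}, the following series has finite expectation, and hence
\begin{equation}\label{eq:sum}
\sum_t\tau_t\big(\nm{\bG_t}^2+\nm{\bu_t}^2\big)<\infty\quad\text{almost surely.}
\end{equation}

(Limit) Let $\rho(\bw)=\min\{\nm{\nabla C(\bw)},\epsilon\}$. This function is Lipschitz on the ball, say with constant $L'$. By \eqref{eq:far} we have $\rho=\rho\circ\Pi$, so it is $L'$-Lipschitz everywhere. Thus $\rho_t=\rho(\bw^{(t)})$ satisfies
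\[
|\rho_{t+1}^2-\rho_t^2|\le2L'\tau_t\nm{\bG_t}\nm{\bu_t}+(L'\tau_t)^2\nm{\bu_t}^2 .
\]
On a sample path where \eqref{eq:sum} holds, the right side is summable, so $\rho_t^2$ converges. The limit is zero, because $\sum_t\tau_t\rho_t^2<\infty=\sum_t\tau_t$. Therefore $\bG_t\to0$.
\end{proof}

Robustness is measured by the following notion.

\begin{definition}[\cite{blanchard}]\label{def:res}
Let the honest inputs be independent copies of a random vector $\bx$ with mean $\bG$. An aggregate $\mathbf f$ is \emph{$(\alpha,A)$-Byzantine resilient} if, however the other at most $A$ inputs are chosen, i) $\bG^\top\E\mathbf f\ge(1-\sin\alpha)\nm{\bG}^2$, and ii) for $r\in\{2,3,4\}$, $\E\nm{\mathbf f}^r$ is at most a constant times $\sum_{r_1+\dots+r_{N-A}=r}\prod_l\E\nm{\bx}^{r_l}$.
\end{definition}

We can now state and prove the theorem of So, G\"uler and Avestimehr.\footnote{We correct two misprints in \cite{so} by following \cite{blanchard}. The moments in Definition~\ref{def:res} are those of the estimator, and the inner product in assumption 5) is with $\nabla C$.}

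\begin{theorem}[{\cite[Theorem~1]{so}}]\label{thm:main}
Suppose that \eqref{eq:N} holds and that:
\begin{enumerate}
\item $C\ge0$ is three times continuously differentiable;
\item $\sum_t\gamma^{(t)}=\infty$ and $\sum_t(\gamma^{(t)})^2<\infty$;
\item $\E\nm{Q_q(g(\bw,\xi))}^r\le A_r+B_r\nm{\bw}^r$ for $r\in\{2,3,4\}$ and some constants $A_r,B_r$;
\item $\eta(N,A)\sqrt d\,\sigma'(\bw)\le\nm{\nabla C(\bw)}\sin\alpha$ for some $0\le\alpha<\pi/2$ and all $\bw$;
\item there are $R$, $\epsilon>0$ and $0\le\beta<\pi/2-\alpha$ such that $\nm{\nabla C(\bw)}\ge\epsilon$ and $\bw^\top\nabla C(\bw)\ge\nm{\bw}\nm{\nabla C(\bw)}\cos\beta$ whenever $\nm{\bw}^2\ge R$.
\end{enumerate}
Then BREA has the following properties.
\begin{itemize}
\item (Robustness) It computes $\mathbf f$ correctly in spite of $A$ Byzantine users and $D$ dropouts, and $\mathbf f$ is $(\alpha,A)$-Byzantine resilient.
\item (Convergence) $\nabla C(\bw^{(t)})\to0$ almost surely.
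\item (Privacy) Neither the server nor a coalition $\mathcal T$ of at most $T$ users can compute an unknown local update. For honest $i\notin\mathcal T$ and all $\mathbf y\in\F_p^d$,
\begin{equation}\label{eq:privacy}
\mathbb P[\ow_i=\mathbf y\mid\mathrm{view}_{\mathcal T}]=\mathbb P[\ow_i=\mathbf y].
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:conflict}
Since $\sigma'\ge1/(2q)$, assumption 4) rules out stationary points. By assumption 5), however, the minimum of $C$ over a large closed ball is attained in its interior. The theorem as printed is therefore vacuously true. This says nothing about the protocol, and we do not use it. The hypotheses of both lemmas can be met, and Section~\ref{sec:gen} removes the conflict. That conditions like 4) are restrictive near stationary points was noted in \cite{blanchard,xie}.
\end{remark}

\begin{remark}
The first privacy sentence is informal in \cite{so}, where it is justified by the discrete logarithm assumption. We keep that assumption, and add a reduction to it for coalitions and an algebraic statement about the replies to the server. We do not claim semantic security or protection against side information, such as a small known range for the updates. As in the proof in \cite{so}, the view in \eqref{eq:privacy} excludes the commitments and the announced outputs, which do depend on the updates.
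\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Robustness) The commitments of any dealer $i$ encode a unique polynomial $f_i$ of degree at most $T$. The test \eqref{eq:test} reads $\psi^{\mathbf s_{ij}}=\psi^{f_i(\theta_j)}$, so it forces $\mathbf s_{ij}=f_i(\theta_j)$. For a Byzantine dealer, let $q\bx_i$ be the signed integer representative of $f_i(0)$. The honest replies are then values of the polynomials $h_{jk}$ and $h$, of degree at most $2T$. Two polynomials of degree at most $2T$ that each fit all but $A$ of the received values agree at $N-D-2A\ge2T+1$ points or more, and so are equal. Decoding is therefore unique. As there is no wrap-around, the server obtains the true distances and the true sum $\mathbf f$.

Now condition on the history up to $\bw=\bw^{(t)}$, and fix a set $\mathcal H$ of $N-A$ honest users. The rounding error $Q_q(y)-y$ is $1/q$ times a centered Bernoulli variable, so it has mean zero and variance at most $1/(4q^2)$. Conditioning on the sample, we get $\E_t\bx_j=\bG_t$ and $\E_t\nm{\bx_j-\bG_t}^2\le d\sigma'(\bw)^2$ for $j\in\mathcal H$. Lemma~\ref{lem:select} with $\bz=\bG_t$, followed by assumption 4), gives
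\begin{equation}\label{eq:mse}
\E_t\nm{\mathbf f/m-\bG_t}^2\le2(N-A)\,d\sigma'(\bw)^2\le\nm{\bG_t}^2\sin^2\alpha .
\end{equation}
Hence $\bG_t^\top\E_t\mathbf f\ge m(1-\sin\alpha)\nm{\bG_t}^2$, which implies condition i). For $r\in\{2,3,4\}$, Lemma~\ref{lem:select} with $\bz=0$ and Jensen's inequality give
\[
\E_t\nm{\mathbf f}^r\le m^r\,\E_t\Big(2\sum_{j\in\mathcal H}\nm{\bx_j}^2\Big)^{r/2}\le m^r\big(2(N-A)\big)^{r/2}\,\E_t\nm{\bx}^r ,
\]
where $\bx$ is any honest update. The last factor is the term $r_1=r$ in condition ii).

(Convergence) Apply Lemma~\ref{lem:descent} with $\bu_t=\mathbf f/m$, $\tau_t=m\gamma^{(t)}$, $s=\sin\alpha$, $b=\cos\beta$ and $R_0^2=\max\{1,R\}$. We have $s<b$ because $\beta<\pi/2-\alpha$. Unbiasedness and assumption 3) give $\nm{\nabla C(\bw)}^2\le A_2+B_2\nm{\bw}^2$, which with assumption 5) yields \eqref{eq:far}. Assumption 2) gives the conditions on $\tau_t$, and \eqref{eq:mse} is \eqref{eq:rel}.

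(Privacy) Let $\ell(\theta)=\prod_{j\in\mathcal T}(1-\theta/\theta_j)$ and write $f_i=\ow_i\ell+z$. Since $\ell(0)=1$ and $\deg\ell\le T$, the polynomial $z$ is uniform among those of degree at most $T$ that vanish at $0$, whatever the value of $\ow_i$. So $z$ is independent of $\ow_i$. For $j\in\mathcal T$ we have $\mathbf s_{ij}=z(\theta_j)$. Thus $\mathrm{view}_{\mathcal T}$ is a function of $z$ and of what the other users deal, which proves \eqref{eq:privacy} for any distribution of $\ow_i$.

In terms of the coefficients of $\ell$ and $z$, the commitments are $\mathbf c_{ik}=\mathbf c_{i0}^{\ell_k}\psi^{z_k}$. Anyone who holds $\mathbf c_{i0}$ can therefore sample $z$ and reproduce the distribution of all that user $i$ deals to the coalition. A coalition able to compute $\ow_i$ from shares and commitments could thus invert $\mathbf c_{i0}$, contrary to assumption.

The same assumption keeps the server from inverting the commitment. Nor do the prescribed replies determine $\ow_i$ in $\F_p^d$. Indeed, replacing every $f_k$ by $2h/m-f_k$ preserves all $h_{jk}$, hence $\mathcal S$, and also $h$. It changes $\ow_i$, unless $\ow_i$ equals the average $h(0)/m$ that the server is meant to learn.
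\end{proof}

\subsection{Comparison of the Proofs}
Table~\ref{tbl} lists what each convergence argument uses. The saving comes from retaining the mean square bound \eqref{eq:mse}. The argument of \cite{blanchard} bounds the second moment of the aggregate through condition ii) and assumption 3), which loses the fact that this moment vanishes with the gradient.

\begin{table}[ht]
\centering
\caption{Ingredients of the two convergence proofs.}\label{tbl}
\begin{tabular}{lll}
\toprule
 & \cite{so} via \cite{blanchard} & This paper\\
\midrule
Probabilistic tool & quasi-martingale theorem, three times & a series of finite mean is finite a.s.\\
Confinement of the iterates & proved first & not needed\\
Derivatives of $C$ & three & two\\
Moments of the estimator & four & two\\
Decay of the learning rates & $\sum_t(\gamma^{(t)})^2<\infty$ & $\gamma^{(t)}\to0$\\
\bottomrule
\end{tabular}
\end{table}

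\subsection{A Generalized Convergence Guarantee}\label{sec:gen}
This subsection is not needed for Theorem~\ref{thm:main}. It removes the conflict of Remark~\ref{rem:conflict} by using a quantization level $q_t$ in iteration $t$, with a field large enough to avoid wrap-around in that iteration.

\begin{theorem}\label{thm:gen}
Assume \eqref{eq:N} and assumptions 1)--5), with $g$ in place of $Q_q(g)$ in 3) and $\sigma$ in place of $\sigma'$ in 4). If $q_t\to\infty$ and $\sum_t\gamma^{(t)}/q_t^2<\infty$, then $\nabla C(\bw^{(t)})\to0$ almost surely.
\end{theorem}

\begin{proof}
Keep $\bu_t$, $\tau_t$, $b$ and $R_0$ as above, so that \eqref{eq:far} holds. The first inequality in \eqref{eq:mse} now gives
\[
\E_t\nm{\bu_t-\bG_t}^2\le\nm{\bG_t}^2\sin^2\alpha+\delta_t^2,\qquad\delta_t^2=\frac{(N-A)d}{2q_t^2}.
\]
The iterates again have finite second moments. Build $V$ for some $s\in(\sin\alpha,b)$, and put $\kappa=s^2-\sin^2\alpha$. Consider $t\ge t_0$ so large that $\delta_t^2<\kappa\epsilon^2$.

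If $\kappa\nm{\bG_t}^2\ge\delta_t^2$, then \eqref{eq:rel} holds, and so do \eqref{eq:second} and \eqref{eq:step}. Otherwise $\nm{\bG_t}^2$ and $\E_t\nm{\bu_t}^2$ are $O(\delta_t^2)$, with deterministic constants. Moreover $\nm{\bG_t}<\epsilon$, so $\nm{\bw^{(t)}}<R_0$ and $\nabla V(\bw^{(t)})=\bG_t$. In both cases, \eqref{eq:second} holds up to an added $O(\delta_t^2)$ and \eqref{eq:step} holds up to an added $O(\tau_t\delta_t^2)$. Since $\sum_t\tau_t\delta_t^2<\infty$, summation still gives \eqref{eq:sum}. The last step of the proof of Lemma~\ref{lem:descent} applies unchanged.
\end{proof}

These assumptions are consistent. For example, take $C(\bw)=\nm{\bw}^2/2$ and $g(\bw,\xi)=(1+\xi)\bw$, with $\xi$ uniform on $\{-c,c\}$ and $0<c\,\eta(N,A)<1$. Then they hold with $\sin\alpha=c\,\eta(N,A)$, $\beta=0$, $\gamma^{(t)}=1/(t+1)$ and $q_t=t+1$.

\section{Conclusion}\label{sec:conclusion}
The resilience and convergence guarantees of BREA follow from a deterministic bound on each selected update and a descent inequality for one smooth potential. The same argument covers a quantizer that is refined during training. Lemma~\ref{lem:descent} uses nothing about multi-Krum beyond \eqref{eq:rel}, so it applies to any aggregation rule with small relative mean squared error. We have left the security model of \cite{so} unchanged. Natural next steps are to enforce the no-wrap-around condition on Byzantine inputs and to treat privacy across iterations.

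\end{document}
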